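# Facial Stability and the Locality of Relaxation for Finite-Dimensional Control Problems Driven by Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of optimal control problems governed by $-\dot x\in A(x)+f(t,x,u)$ in $\mathbb R^N$ when the running cost also depends on the velocity. The operator $A$ is maximal monotone and time independent, with closed domain and locally bounded minimal section. The controls and $f$ are bounded, and the dynamics and the control constraint are Lipschitz in the state. We call $A$ facially stable if every limit of values $A(x_n)$, with $x_n\to x$, is a face of $A(x)$. We prove that this condition is equivalent to the uniform $L^1$-continuity of the velocity as a function of bounded data, and that it decides whether relaxation is local. If it holds, the Γ-regularization of every such problem is an integral functional, which we compute from a tangent system. If it fails, there is a problem, with two additional smooth state variables, whose Γ-regularization is not an integral functional.

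**Keywords:** *Maximal monotone operator, face of a convex set, Young measure, Γ-regularization, admissible relaxation, non-local functional, stop operator*

**AMS subject classification:** 49J45, 49J40, 47H05, 52A20

## 1. Introduction

In this paper we determine for which maximal monotone operators an optimal control problem has a local relaxation when its cost depends on the velocity. The systems are those of Papageorgiou and Papalini [19]. For open loop systems with a cost $L(t,x,u)$, these authors compared four relaxations, based on Young measures, convexification, Carathéodory's theorem and Γ-regularization, and found them equivalent. The geometry of $A$ plays no part in their results. The reaction $-\dot x-f\in A(x)$ is never charged, so its weak limit is all one needs.

Costs such as dissipated power or the size of a contact force do charge the reaction. Then one must know how the reaction oscillates, although it is neither chosen by the controller nor a continuous function of state and control. We show that the outcome is decided by one condition, which we call *facial stability*:

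- if $x_n\to x$ and the sets $A(x_n)$ converge, then their limit is a face of $A(x)$.

We work under the hypothesis of [19] on $A$, with bounded data that are Lipschitz in the state and a Carathéodory cost. Our main result (Theorem 14) says that facial stability is equivalent to each of the following properties.

- (a) The velocity depends uniformly continuously in $L^1$ on bounded initial states and bounded forcing terms.
- (b) The optimal value of every problem is continuous under perturbations of the initial state and constant perturbations of $f$.
- (c) The Γ-regularization of every problem is an integral functional. Here problems may contain additional state variables on which $A$ does not act; two are enough.

In the stable case we identify all limits of controls and velocities and compute the relaxed integrand (Theorem 12). The resulting relaxation is admissible in the sense of [19], and it allows feedback in the control constraint. Stable operators include the normal cones of polyhedra, of convex $C^1$ domains and of the positive semidefinite cone, as well as Coulomb friction. The subdifferential of $\max\{|x_1|,x_2^2\}$ is not stable. Even for stable operators, convexification and finite convex combinations of controls can fail (Remark 3).

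Relaxation theorems for controlled sweeping processes are due to Edmond and Thibault [13] and Tolstonogov [22]. Velocity dependent costs are standard in that theory. Colombo, Henrion, Hoang and Mordukhovich [10], Cao and Mordukhovich [8] and Cao, Mordukhovich, Nguyen and Phung [9] convexify them in the velocity and work with local minimizers that are assumed to survive this operation. Barles, Briani and Chasseigne [5] showed that the ways of mixing dynamics along an interface affect the value. Amar, Bellettini and Venturini [2] represented relaxed functionals with discontinuous integrands on unconstrained curves. For $A=N_C$, property (a) concerns the vector stop operator. Lipschitz estimates in $W^{1,1}$ are known for polyhedra (Desch and Turi [12]) and, locally, for smooth sets (Desch [11], Krejčí [17]). We know of no earlier characterization of (a), (b) or (c). For convex bodies our condition turns out to be the stability of the polar body, studied in convex geometry by Papadopoulou [18] and Reiter and Stavrakas [20].

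The main tool is a strong convergence theorem (Theorem 6), proved by descent on the dimension of a face. Its zero-dimensional case is Visintin's principle that weak convergence to extreme points is strong [23]. One step uses an argument of Baillon and Haraux [4]. The lower bound in Section 4 follows the blow-up method of Fonseca and Müller [15].

## 2. Mathematical preliminaries

We write $\overline B_r$ for the closed ball of radius $r$ about the origin, $|Z|$ for Lebesgue measure and $d_H$ for the Hausdorff metric. Sets converge in the sense of Kuratowski. Every sequence of closed subsets of $\mathbb R^N$ has a convergent subsequence, possibly with empty limit. Operators converge when their graphs do. We refer to [16, 21] for multifunctions and measurable selections.

Let $K\subset\mathbb R^N$ be non-empty, closed and convex. A convex set $F\subset K$ is a *face* if it contains every segment of $K$ whose relative interior meets $F$. The empty set counts as a face. Faces are closed, and a face strictly contained in another has smaller dimension. The smallest face containing $a\in K$ is
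$$F_K(a)=\{p\in K:\ a-\varepsilon(p-a)\in K\text{ for some }\varepsilon>0\},$$
and $a$ lies in its relative interior. A convex set $M\subset K$ is a face if and only if $F_K(a)\subset M$ for all $a\in M$. A compactly supported probability measure on $K$ with barycenter $a$ is carried by $F_K(a)$. The support function $\sigma_K$ has the subdifferential
$$\partial\sigma_K(y)=\{p\in K:\langle p,y\rangle=\sigma_K(y)\}.$$

We use two standard facts about maximal monotone operators on $\mathbb R^N$.

**(M1)** The graph is closed, the values are closed and convex, and the range lies between a convex set and its closure. If the graphs of $A_n$ meet a fixed bounded set, a subsequence converges to a maximal monotone operator (see [21: Chapter 12]).

**(M2)** Let $A_n\to B$, let $x_n\to x$ uniformly and let $a_n\to a$ weakly\* in $L^\infty$. If $a_n(t)\in A_n(x_n(t))$ a.e., then $a(t)\in B(x(t))$ a.e. This follows by passing to the limit in the monotonicity inequality.

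Our hypothesis on the operator is that of [19].

**H(A)** $A:D(A)\subset\mathbb R^N\to2^{\mathbb R^N}$ is maximal monotone, $D(A)$ is closed, and the minimal section $A^0$ is bounded on compact subsets of $D(A)$.

Under H(A), for $\xi\in D(A)$ and $g\in L^\infty([0,b],\mathbb R^N)$, the problem $-\dot x\in A(x)+g$, $x(0)=\xi$, has a unique solution $x=\Phi(\xi,g)$. It satisfies $\|\dot x\|\le\|g\|+\|A^0(x)\|$ a.e. and
$$\|\Phi(\xi,g)(t)-\Phi(\xi',g')(t)\|\le\|\xi-\xi'\|+\int_0^t\|g-g'\|\,ds\tag{1}$$
(see [6: Chapter III]). So bounded data give uniformly bounded, equi-Lipschitz solutions. By (M2), if $g_n\to g$ weakly\*, then $\Phi(\xi,g_n)\to\Phi(\xi,g)$ uniformly.

For a compact metric space $X$, let $\mathcal R([0,b],X)$ be the set of Young measures from $[0,b]$ into $X$, with the weak topology defined by $L^1$-Carathéodory integrands. It is compact and metrizable (see [19: Section 2]). The *distribution* of a function on an interval is the image of the normalized Lebesgue measure.

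**Definition.** A maximal monotone operator $A$ is *facially stable* if, whenever $x_n\to x\in D(A)$ and $A(x_n)\to M$, the set $M$ is a face of $A(x)$.

For $l\ge0$ we define $A^{[l]}(x,z)=A(x)\times\{0\}$ on $\mathbb R^N\times\mathbb R^l$. This operator inherits H(A) and facial stability from $A$.

**Proposition 1.** (a) *The following operators are facially stable: all maximal monotone operators on $\mathbb R$; the subdifferentials of polyhedral convex functions and of the Euclidean norm; the normal cone of a convex set $\{g_1\le0,\dots,g_k\le0\}$ with $g_i\in C^1$ and linearly independent active gradients; and the normal cone of the cone of positive semidefinite matrices.*

(b) *If $C$ is compact and convex with $0\in\operatorname{int}C$, then $N_C$ is facially stable if and only if all the skeletons $\{p\in C^\circ:\dim F_{C^\circ}(p)\le k\}$ of the polar body are closed.*

**Proof.** (a) On $\mathbb R$, a limit of $A(x_n)$ with $x_n\ne x$ is empty or an endpoint of $A(x)$. The Euclidean norm is similar: a limit at the origin is the unit ball or a point of the sphere. For a polyhedral function, the values near $x$ are among the finitely many faces of $A(x)$. For independent constraints we may assume that the active set at $x_n$ is constant. The limit is then generated by some of the generators of the simplicial cone $A(x)$. The normal cone to the semidefinite cone at $X$ is $\{Y\preceq0:\operatorname{ran}Y\subset\ker X\}$. Along a subsequence $\ker X_n$ tends to a subspace $V$ of $\ker X$, and $\{Y\preceq0:\operatorname{ran}Y\subset V\}$ is a face.

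(b) For $x\in\partial C$, the cone $N_C(x)$ is generated by $\{p\in C^\circ:\langle p,x\rangle=1\}$. These sets are exactly the proper exposed faces of $C^\circ$. Hence $N_C$ is facially stable if and only if every limit of proper exposed faces of $C^\circ$ is a face. If the skeletons are closed, then limits of faces are faces by [20]. Conversely, by Asplund's theorem [3], a point in the closure of the $k$-skeleton is a limit of points of exposed faces of dimension at most $k$. So it belongs to a limit of such faces, which by assumption is a face of dimension at most $k$ ∎

**Remark 1.** The condition in (b) always holds for $N=2$. For $N=3$ it says that the extreme points of $C^\circ$ form a closed set. The subdifferential of $\varphi(x)=\max\{|x_1|,x_2^2\}$ is not facially stable, since $\partial\varphi(0,\frac1n)\to\{0\}$ while $\partial\varphi(0)=[-1,1]\times\{0\}$. The same points show that the normal cone of $\operatorname{epi}\varphi$ is not stable, although this set is given by three smooth convex constraints satisfying Slater's condition.

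## 3. Strong convergence of velocities

We shall rescale $A$ repeatedly about moving points, so we need a form of stability for sequences of operators.

**Definition.** Let $K$ be non-empty, closed and convex. A sequence $\{A_n\}$ of maximal monotone operators is *subordinate to $K$* if, for every bounded sequence $\{y_n\}$, every limit of a subsequence of $\{A_n(y_n)\}$ is a face of $K$.

For such a sequence, and along any subsequence,
$$\{y_n\}\text{ bounded},\ \ p_n\in A_n(y_n),\ \ p_n\to p\quad\Longrightarrow\quad p\in K\ \text{ and }\ \operatorname{dist}(q,A_n(y_n))\to0\ \text{ for all }q\in F_K(p).\tag{2}$$
Subordination is preserved if $A_n$ is replaced by $A_n(\xi_n+r_n\,\cdot)$ with $\xi_n$ and $r_n>0$ bounded. If $A$ is facially stable, $\xi_n\to x\in D(A)$ and $r_n\downarrow0$, then $\{A(\xi_n+r_n\,\cdot)\}$ is subordinate to $A(x)$.

**Lemma 2.** *If $\{A_n\}$ is subordinate to $K$ and converges to a maximal monotone operator $B$, then $B=\partial\sigma_G(\cdot-c)$ for some face $G$ of $K$ and some $c\in\mathbb R^N$.*

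**Proof.** By (2), $p\in B(y)$ implies $p\in K$ and $F_K(p)\subset B(y)$. By (M1) there is a point $p\in B(c)$ in the relative interior of the convex hull of the range of $B$. Then $G=F_K(p)$ contains the range, and $B(c)=G$. If $p'\in B(y)$, monotonicity gives $\langle p'-q,y-c\rangle\ge0$ for all $q\in G$. So $B\subset\partial\sigma_G(\cdot-c)$, and equality holds by maximality ∎

The first assertion of the next lemma is the known blow-up of a monotone map (compare [1]).

**Lemma 3.** *If hypothesis* H(A) *holds, $x\in D(A)$ and $K=A(x)$, then:*

(a) *$A(\xi_n+r_n\,\cdot)\to\partial\sigma_K$ whenever $r_n\downarrow0$ and $(\xi_n-x)/r_n\to0$.*

(b) *$\partial\sigma_K$ satisfies* H(A), *and its minimal section is bounded by $\sup\{\|A^0(z)\|:z\in D(A),\ \|z-x\|\le1\}$.*

(c) *If $A$ is facially stable, the constant sequence $\partial\sigma_K$ is subordinate to $K$.*

**Proof.** (a) Any subsequential limit $B$ has range in $K$ and satisfies $K\subset B(0)$. As in Lemma 2, $B=\partial\sigma_K$.

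(b) By (a), each $y\in D(\partial\sigma_K)$ is a limit of points $y_n$ with $x+r_ny_n\in D(A)$. Any cluster point of $A^0(x+r_ny_n)$ lies in $\partial\sigma_K(y)$. This gives the bound, and the bound implies that the domain is closed.

(c) Let $\partial\sigma_K(y_n)\to M$ and $p_n\in\partial\sigma_K(y_n)$ with $p_n\to p$. Apply (a) for each fixed $n$. We obtain $x_n$ with $\|x_n-x\|<\frac1n$, $\operatorname{dist}(p_n,A(x_n))<\frac1n$ and
$$A(x_n)\cap\overline B_n\subset\partial\sigma_K(y_n)+\overline B_{1/n}.$$
A subsequence of $\{A(x_n)\}$ tends to a face of $K$ which contains $p$ and lies in $M$. So $F_K(p)\subset M$, and $M$ is a face ∎

We now compare two sequences of approximate trajectories on a compact interval $T$.

**H₀** For $i=1,2$, the operators $A_n^i$ and the functions $x_n^i,a_n^i:T\to\mathbb R^N$ are such that:

(i) The $x_n^i$ are uniformly bounded and equi-Lipschitz, and the $a_n^i$ are bounded in $L^\infty$.

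(ii) $a_n^i(t)\in A_n^i(x_n^i(t))$ for $t\notin Z_n$, where $|Z_n|\to0$.

(iii) $h_n=\dot x_n^1+a_n^1-\dot x_n^2-a_n^2\to0$ in $L^1$, and $a_n^1-a_n^2\to0$ weakly\*.

To *rescale* a triple $(A,x,a)$ to the interval $[t,t+r]$ means to replace it by
$$A(x(t)+r\,\cdot),\qquad \frac{x(t+rs)-x(t)}{r},\qquad a(t+rs)\qquad(s\in[0,1]).$$

**Lemma 4.** *Let* H₀ *hold, with $a_n^i\to\alpha$ weakly\* and $\liminf\|a_n^1-a_n^2\|_1>0$. Then for every $t$ in a set of positive measure there are $n_k\uparrow\infty$ and $r_k\downarrow0$ with the following property. The $n_k$-th triples, rescaled to $[t,t+r_k]$, satisfy the same assumptions with $\alpha$ replaced by the constant $\alpha(t)$.*

**Proof.** Along a subsequence, $\|a_n^1(\cdot)-a_n^2(\cdot)\|\to\theta$ weakly\*, with $\theta\not\equiv0$. Let $t$ be an interior Lebesgue point of $\alpha$ and $\theta$ with $\theta(t)>0$, and let $r_k\downarrow0$. Choose $n=n_k$ so large that $|Z_n|$, $\|h_n\|_1$ and the sup norms of the primitives of $a_n^i-\alpha$ and of $\|a_n^1-a_n^2\|-\theta$ are less than $r_k/k$ ∎

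The next lemma is the main geometric step. It shows that, in suitable coordinates along a face, the reaction obeys the subdifferential law of that face up to a small relative error.

**Lemma 5.** *Let $\{A_n\}$ be subordinate to $K$, with $0\in K$. Put $F=F_K(0)$, $E=\operatorname{span}F$ and $F_0=F\cap\overline B_{R+1}$, and let $P$ be the orthogonal projection onto $E$. Let $x_n,a_n:[0,1]\to\overline B_R$, with $x_n$ being $R$-Lipschitz and $a_n\to0$ weakly\*. Assume $a_n(t)\in A_n(x_n(t))$ for $t\notin Z_n$, where $|Z_n|\to0$.*

*Then, along a subsequence, there are uniformly bounded Lipschitz functions $y_n:[0,1]\to E$, numbers $\varepsilon_n\downarrow0$ and sets $Z_n'\supset Z_n$ with $|Z_n'|\to0$ such that $\|\dot y_n-P\dot x_n\|\le\varepsilon_n$ a.e. and, outside $Z_n'$,*
$$\operatorname{dist}(a_n,F_0)\le\varepsilon_n,\qquad\langle a_n,y_n\rangle\ge\sigma_{F_0}(y_n)-\varepsilon_n\|y_n\|.\tag{3}$$

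**Proof.** By (M1) and Lemma 2 we may assume that $A_n\to\partial\sigma_{G_*}(\cdot-c_*)$ and that the distributions of $a_n$ converge. The limit distribution is carried by $G_*\subset K\cap\mathbb R^N$ and has barycenter $0$. So $0\in G_*$, and the limit distribution is carried by $F\cap\overline B_R$. After enlarging $Z_n$ we may therefore assume that $\operatorname{dist}(a_n,F_0)\to0$ uniformly outside $Z_n$. If $E=\{0\}$, take $y_n=0$. Otherwise fix $\rho>0$ with $E\cap\overline B_\rho\subset F_0$.

The graphs of $A_n$ contain points tending to $(c_*,0)$. Put $M=2R+\|c_*\|+1$. For each $\delta>0$ and all large $n$, the closed set $A_n^{-1}(\overline B_\delta)$ is then non-empty, and its nearest points to any point of $\overline B_R$ lie in $\overline B_M$. By (2) and the compactness of $F_0$, there are $\delta_j\downarrow0$ and $n(j)$ such that, for $n\ge n(j)$,
$$F_0\subset A_n(z)+\overline B_{1/j^2}\qquad\text{for all }z\in S_n^j:=A_n^{-1}(\overline B_{\delta_j})\cap\overline B_M.\tag{4}$$
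We take $n(j)$ so large that the statement on nearest points holds for $\delta_j$, and that $\operatorname{dist}(a_n,F_0)\le j^{-2}$ outside $Z_n$.

Let $z,z'\in S_n^j$ with $P(z-z')\neq0$, and let $e$ be the unit vector along $P(z-z')$. By (4), $A_n(z)$ has a point within $j^{-2}$ of $-\rho e$, and $A_n(z')$ has a point within $j^{-2}$ of $\rho e$. Monotonicity gives
$$\|P(z-z')\|\le\frac{\|z-z'\|}{\rho j^2}.$$
By Kirszbraun's theorem, the restriction of $P$ to $S_n^j$ extends to a map $g_n^j:\mathbb R^N\to E$ with Lipschitz constant $1/(\rho j^2)$. Set
$$y_n^j(t)=Px_n(t)-g_n^j(x_n(t)),\qquad r_n^j(t)=\operatorname{dist}(x_n(t),S_n^j).$$
Then $\|\dot y_n^j-P\dot x_n\|\le R/(\rho j^2)$. If $z\in S_n^j$ is nearest to $x_n(t)$, then
$$\|y_n^j(t)-P(x_n(t)-z)\|\le\frac{r_n^j(t)}{\rho j^2}.\tag{5}$$
In particular, the $y_n^j$ are uniformly bounded. Define
$$D_n^j=\{t\notin Z_n:\ \|y_n^j(t)\|<r_n^j(t)/j\}$$
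for $n\ge n(j)$, and $D_n^j=\emptyset$ otherwise.

`Claim I`: *For $n\ge n(j)$ and $t\notin Z_n\cup D_n^j$, we have $\langle a_n,y_n^j\rangle\ge\sigma_{F_0}(y_n^j)-C\|y_n^j\|/j$, where $C=2+(2R+1)/\rho$.*

We drop the indices and take $z$ as in (5). Let $q\in F_0$. We use in turn monotonicity with (4), the bound $\|a-Pa\|\le j^{-2}$, and (5):
$$0\le\langle a-q,x-z\rangle+\frac r{j^2}\le\langle a-q,P(x-z)\rangle+\frac{2r}{j^2}\le\langle a-q,y\rangle+\frac{Cr}{j^2}.$$
Since $r\le j\|y\|$, the claim follows.

`Claim II`: $\liminf_j\liminf_n|D_n^j|=0$.

Suppose that $\liminf_n|D_n^j|\ge\beta>0$ for all large $j$. Let $\pi_n$ be the distribution on $\{0,1\}^{\mathbb N}$ of the sequence of characteristic functions of $D_n^1,D_n^2,\dots$. We may assume $\pi_n\to\pi$ weakly. Then $\pi\{\omega_j=1\}\ge\beta$ for all large $j$. By Fatou's lemma, the support of $\pi$ contains a sequence $\omega$ for which $\mathcal N=\{j:\omega_j=1\}$ is infinite. Each cylinder about $\omega$ has positive $\pi_n$-measure for large $n$. Hence there are times $t_n$ such that, for every $j\in\mathcal N$, we have $t_n\in D_n^j$ for all large $n$.

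From now on $j,k\in\mathcal N$. Write $\xi_n=x_n(t_n)$ and $r_n^j=r_n^j(t_n)$, which is positive for large $n$. Let $z_n^j\in S_n^j$ be nearest to $\xi_n$. By (5) and the definition of $D_n^j$,
$$\|P(z_n^j-\xi_n)\|\le\kappa_jr_n^j,\qquad\kappa_j=\frac1j+\frac1{\rho j^2}.\tag{6}$$
By Lemma 2 and a diagonal argument, we may assume that $a_n(t_n)\to a'\in F$ and
$$A_n(\xi_n+r_n^j\,\cdot)\to B_j=\partial\sigma_{G_j}(\cdot-c_j)\qquad\text{for all }j.$$
Note that $a'\in B_j(0)$ and that $G_j$ is the range of $B_j$.

For $j<k$ we have $r_n^j\le r_n^k$. So a bounded sequence at the scale $r_n^j$ is bounded at the scale $r_n^k$, and therefore $G_j\subset G_k$. An increasing sequence of faces is eventually constant. The points $z_n^j$ show that $G_j$ meets $\overline B_{\delta_j}$. Consequently $0\in G_j$ for some $j$. Fix this $j$, and write $B,G,c,r_n$ for $B_j,G_j,c_j,r_n^j$. Since $G$ is a face, $F\subset G$.

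Because $0\in B(c)$, for each $k$ the set $A_n^{-1}(\overline B_{\delta_k})$ contains points $\xi_n+r_n(c+o(1))$. Thus $\limsup_nr_n^k/r_n\le\|c\|$. Let $z^k$ be a cluster point of $(z_n^k-\xi_n)/r_n$. By (6),
$$\|z^k\|\le\|c\|,\qquad\|Pz^k\|\le\kappa_k\|c\|,\qquad B(z^k)\cap\overline B_{\delta_k}\ne\emptyset.$$
Letting $k\to\infty$, we find $z$ with $Pz=0$ and $0\in\partial\sigma_G(z-c)$. So $\langle q,z-c\rangle\le0$ for all $q\in F$. This forces $P(z-c)=0$, and hence $Pc=0$.

Now $a'\in E$ and $a'\in\partial\sigma_G(-c)$, so $\sigma_G(-c)=-\langle a',c\rangle=0$. This means that $0\in B(0)$. But then $A_n^{-1}(\overline B_{\delta_j})$ has points at distance $o(r_n)$ from $\xi_n$, contrary to the definition of $r_n$. The claim is proved.

By Claim II there are $j_k\uparrow\infty$ and $n_k\uparrow\infty$, with $n_k\ge n(j_k)$, such that $|D_{n_k}^{j_k}|\to0$. By Claim I, the functions $y_{n_k}^{j_k}$ and the sets $Z_{n_k}\cup D_{n_k}^{j_k}$ have the required properties ∎

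**Theorem 6.** *If hypothesis* H₀ *holds on $[0,1]$ and both $\{A_n^1\}$ and $\{A_n^2\}$ are subordinate to $K$, then $a_n^1-a_n^2\to0$ in $L^1$.*

**Proof.** Suppose not. By Lemma 4 there is a counterexample with $\liminf\|a_n^1-a_n^2\|_1>0$ in which the common weak\* limit of the $a_n^i$ is a constant $a$. By (2), $a\in K$. Among all such counterexamples choose one for which $\dim F_K(a)$ is least. After a translation, $a=0$. We may assume that $\|a_n^1-a_n^2\|_1\ge2\beta>0$ for all $n$.

Apply Lemma 5 for $i=1$ and then for $i=2$, with a common $R$. We obtain $y_n^1,y_n^2$ satisfying (3) with common $\varepsilon_n$, outside common sets that we again call $Z_n$. Put
$$\Delta_n=y_n^1-y_n^2,\qquad w_n=\|y_n^1\|+\|y_n^2\|,\qquad\hat h_n=\dot\Delta_n+a_n^1-a_n^2.$$
Outside $Z_n$ we have $\hat h_n=Ph_n+O(\varepsilon_n)$, so $\hat h_n\to0$ in $L^1$.

`Claim I`: *The total variation of $V_n=\max\{\|\Delta_n\|,\sqrt{\varepsilon_n}\,w_n\}$ tends to $0$.*

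By (3), outside $Z_n$ we have $\langle a_n^1-a_n^2,\Delta_n\rangle\ge-2\varepsilon_nw_n$. So, outside $Z_n$ and where $\|\Delta_n\|>\sqrt{\varepsilon_n}\,w_n$,
$$\dot V_n\le\|\hat h_n\|+2\sqrt{\varepsilon_n}\qquad\text{a.e.}$$
Where $\|\Delta_n\|\le\sqrt{\varepsilon_n}\,w_n$, we have $\dot V_n=O(\sqrt{\varepsilon_n})$ a.e. Since the $V_n$ are equi-Lipschitz, $\int_0^1(\dot V_n)^+dt\to0$. Moreover,
$$\Delta_n(1)-\Delta_n(0)=\int_0^1(\hat h_n-a_n^1+a_n^2)\,dt\to0,$$
so $V_n(1)-V_n(0)\to0$. The claim follows.

Set $e_n=\|h_n\|+\|\hat h_n\|+|\dot V_n|+\chi_{Z_n}$, so that $e_n\to0$ in $L^1$. Choose $\Lambda$ such that all $w_n$ are $\Lambda$-Lipschitz and bounded by $\Lambda$.

`Claim II`: *For large $n$ there are intervals $I_n\subset[0,1]$ such that $2\Lambda|I_n|\le w_n\le6\Lambda|I_n|$ on $I_n$ and*
$$\frac1{|I_n|}\int_{I_n}\|a_n^1-a_n^2\|\,dt\ge\beta,\qquad\frac1{|I_n|}\int_{I_n}e_n\,dt\to0.$$

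Consider the maximal dyadic intervals $I$ with $\min_Iw_n\ge2\Lambda|I|$. They do not overlap, and they cover $\{w_n>0\}$. Each has a parent that fails this inequality, so $w_n\le6\Lambda|I|$ on $I$.

Choose $\lambda_n\to\infty$ with $\lambda_n\ge1$ and $\lambda_n\|e_n\|_1\to0$. For large $n$, the function
$$\|a_n^1-a_n^2\|-\beta-\lambda_ne_n$$
has a positive integral over $[0,1]$. It is negative a.e. on $\{w_n=0\}$, because there $\dot\Delta_n=0$ and $a_n^1-a_n^2=\hat h_n$. Hence it has a positive integral over one of our intervals, which we call $I_n$. The mean of $e_n$ over $I_n$ is at most $2R/\lambda_n$. This proves the claim.

Rescale both triples to $I_n=[t_n,t_n+|I_n|]$. The new operators are still subordinate to $K$. Along a subsequence, the rescaled $a_n^i$ converge weakly\* to functions $\alpha^i$ with values in $F\cap\overline B_R$. Also, the functions $y_n^i(t_n+|I_n|s)/|I_n|$ converge uniformly to Lipschitz functions $Y^i:[0,1]\to E$. From (3) and Claim II we obtain
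$$\alpha^i\in\partial\sigma_{F_0}(Y^i),\qquad\dot Y^1-\dot Y^2=\alpha^2-\alpha^1,\qquad\|Y^1\|+\|Y^2\|\ge2\Lambda.\tag{7}$$
In addition, $\|Y^1-Y^2\|$ is constant. Indeed, it is the uniform limit of the functions $V_n(t_n+|I_n|s)/|I_n|$, whose total variation tends to $0$.

`Claim III`: $\alpha^1=\alpha^2$ *a.e.*

Differentiating $\|Y^1-Y^2\|^2$ gives
$$\langle\alpha^1-\alpha^2,Y^1\rangle+\langle\alpha^2-\alpha^1,Y^2\rangle=0.$$
Both terms are non-negative by (7), so both vanish. Thus $\alpha^1$ and $\alpha^2$ both belong to $\partial\sigma_{F_0}(Y^i)$, for $i=1,2$. By the chain rule,
$$\langle\alpha^1,\dot Y^i\rangle=\frac d{ds}\sigma_{F_0}(Y^i)=\langle\alpha^2,\dot Y^i\rangle\qquad\text{a.e.}$$
Therefore $\|\alpha^1-\alpha^2\|^2=-\langle\alpha^1-\alpha^2,\dot Y^1-\dot Y^2\rangle=0$, as claimed.

By Claims II and III, the rescaled triples satisfy H₀, violate the conclusion, and have a common weak\* limit $\alpha$. By (7), for a.e. $s$ the point $\alpha(s)$ maximizes a non-zero linear form on $E$ over $F_0$. Since $\|\alpha(s)\|\le R$, it is not in the relative interior of $F$. So $\dim F_K(\alpha(s))<\dim F$. Lemma 4 now gives a counterexample with a constant limit whose face has smaller dimension, a contradiction ∎

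**Corollary 7.** *Let $A$ be facially stable. For $i=1,2$, let $x_n^i$ be uniformly bounded and equi-Lipschitz on $[0,b]$, let $g_n^i$ be bounded in $L^\infty$, and let $-\dot x_n^i\in A(x_n^i)+g_n^i$ outside sets whose measure tends to $0$. If $x_n^1-x_n^2\to0$ uniformly and $g_n^1-g_n^2\to0$ in $L^1$, then $\dot x_n^1-\dot x_n^2\to0$ in $L^1$.*

**Proof.** Hypothesis H₀ holds with $A_n^i=A$ and $a_n^i=-\dot x_n^i-g_n^i$. If the conclusion fails, pass to a subsequence with $x_n^i\to x$ uniformly and apply Lemma 4. At the time $t$ so obtained, $x(t)\in D(A)$ because the graph of $A$ is closed. The rescaled operators are subordinate to $A(x(t))$, and this contradicts Theorem 6 ∎

**Corollary 8.** *Let* H(A) *hold and let $A$ be facially stable. Let $x,\xi_n\in D(A)$ and $r_n\downarrow0$, with $(\xi_n-x)/r_n\to0$. Let $g_n,\hat g_n$ be bounded in $L^\infty([0,1],\mathbb R^N)$, with $g_n-\hat g_n\to0$ in $L^1$. If*
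$$-\dot z_n\in A(\xi_n+r_nz_n)+g_n,\qquad-\dot y_n\in\partial\sigma_{A(x)}(y_n)+\hat g_n,\qquad z_n(0)=y_n(0)=0,$$
*then $\dot z_n-\dot y_n\to0$ in $L^1$.*

**Proof.** Both sequences are equi-Lipschitz. Along a subsequence, $g_n\to g$ weakly\* and $z_n,y_n$ converge uniformly. By Lemma 3(a) and (M2), both limits solve $-\dot y\in\partial\sigma_{A(x)}(y)+g$ with $y(0)=0$, so they coincide. Thus H₀ holds. Both sequences of operators are subordinate to $A(x)$, the second by Lemma 3(c). Now apply Theorem 6 ∎

## 4. Relaxation via the tangent system

We consider the problem
$$\left.\begin{aligned}&J(x,u)=\int_0^bL(t,x(t),u(t),\dot x(t))\,dt\to\inf=m\\&\text{such that}\\&-\dot x(t)\in A(x(t))+f(t,x(t),u(t))\quad\text{a.e. on }[0,b]\\&x(0)=x_0,\quad u(t)\in U(t,x(t))\quad\text{a.e. on }[0,b]\end{aligned}\right\}.\tag{8}$$
Let $B_U\subset\mathbb R^d$ be a closed ball. We impose the following hypotheses.

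**H(f)** $f:[0,b]\times\mathbb R^N\times B_U\to\mathbb R^N$ is bounded, measurable in $t$ and continuous in $(x,u)$.

**H(U)** $U(t,x)$ is a non-empty compact subset of $B_U$, and:

(i) For every $x$, $t\to U(t,x)$ is measurable.

(ii) There is $\gamma\in L^1_+([0,b])$ such that the sets $W(t,x)=\{(u,f(t,x,u)):u\in U(t,x)\}$ satisfy $d_H(W(t,x),W(t,x'))\le\gamma(t)\|x-x'\|$.

**H(L)** $L:[0,b]\times\mathbb R^N\times B_U\times\mathbb R^N\to\mathbb R$ is such that:

(i) $L$ is measurable in $t$ and continuous in $(x,u,v)$.

(ii) For every $n$ there is $\psi_n\in L^1_+([0,b])$ with $|L(t,x,u,v)|\le\psi_n(t)$ whenever $\|x\|,\|v\|\le n$.

**Remark 2.** Condition H(U)/(ii) holds for open loop systems with $f$ Lipschitz in $x$. It also holds for Lipschitz feedback with $f$ Lipschitz in $(x,u)$. No convexity is assumed.

For $x\in D(A)$, the *tangent system* at $(t,x)$ is
$$-\dot y(s)\in\partial\sigma_{A(x)}(y(s))+f(t,x,\hat u(s)),\qquad\hat u(s)\in U(t,x),\qquad y(0)=0\qquad(s\in[0,1]).\tag{9}$$
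It involves $A$ only through the set $A(x)$. If $A=N_C$, it is the variational inequality on the tangent cone of $C$ at $x$.

Let $\Sigma(t,x)$ be the weak closure of the set of distributions of $(\hat u,\dot y)$, taken over all solutions of (9). By Lemma 3(b), $\Sigma(t,x)$ is compact, and the supports of its elements are uniformly bounded when $x$ stays in a bounded set. Our relaxed problem is
$$\left.\begin{aligned}&J_r(x,\mu)=\int_0^b\!\!\int L(t,x(t),u,v)\,\mu(t)(du,dv)\,dt\to\inf=m_r\\&\text{such that}\\&\dot x(t)=\int v\,\mu(t)(du,dv),\quad\mu(t)\in\Sigma(t,x(t))\quad\text{a.e. on }[0,b]\\&x(0)=x_0,\quad x(t)\in D(A)\text{ on }[0,b]\end{aligned}\right\}.\tag{10}$$
Here $x\in W^{1,1}$ and $\mu$ is a Young measure. We call such a pair $(x,\mu)$ a *relaxed pair*. Its state is necessarily Lipschitz. In each argument below, all the measures live on one compact set $X=B_U\times\overline B_R$.

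We first record a version of Filippov's iteration [14].

**Lemma 9.** *Let* H(A), H(f), H(U) *hold and $x_0\in D(A)$. Let $x$ be continuous, let $\omega=(u,g)$ be a measurable selection of $W(\cdot,x(\cdot))$, and put $\hat x=\Phi(x_0,g)$. Then there is an admissible pair $(x',u')$ for problem* (8) *such that, with $\omega'=(u',f(\cdot,x',u'))$,*
$$\|x'-\hat x\|_\infty\le\|\omega'-\omega\|_1\le e^{\|\gamma\|_1}\|\hat x-x\|_\infty.$$

**Proof.** Put $x^{-1}=x$, $x^0=\hat x$ and $\omega^0=\omega$. Select measurably a point $\omega^{j+1}(t)=(u^{j+1}(t),g^{j+1}(t))$ of $W(t,x^j(t))$ nearest to $\omega^j(t)$, and put $x^{j+1}=\Phi(x_0,g^{j+1})$. Then $\|\omega^{j+1}-\omega^j\|\le\gamma\|x^j-x^{j-1}\|$ pointwise. By (1) and induction,
$$\|\omega^{j+1}-\omega^j\|_1\le\|\hat x-x\|_\infty\frac{\|\gamma\|_1^{j+1}}{(j+1)!}.$$
So $\omega^j$ converges in $L^1$ and $x^j$ converges uniformly. The limit has the stated properties ∎

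Let $x$ be continuous and let $\mu$ be a Young measure. Call $t\in(0,b)$ *regular* if, as $r\downarrow0$,
$$\frac1r\int_t^{t+r}\mu(s)\,ds\to\mu(t)\ \text{ weakly},\qquad\frac1r\int_t^{t+r}d_H\big(W(s,x(s)),W(t,x(t))\big)\,ds\to0.\tag{11}$$
Almost every $t$ is regular, by Lebesgue's theorem and the separability of the spaces involved.

**Proposition 10.** *Let* H(A), H(f), H(U) *hold, let $x_0\in D(A)$ and let $A$ be facially stable. If $(x_n,u_n)$ are admissible for problem* (8), *$x_n\to x$ uniformly and $\delta_{(u_n,\dot x_n)}\to\mu$ in $\mathcal R([0,b],X)$, then $(x,\mu)$ is a relaxed pair.*

**Proof.** Only the inclusion $\mu(t)\in\Sigma(t,x(t))$ needs proof. Let $t$ be regular and let $r_k\downarrow0$. Choose $n_k$ so that $\|x_{n_k}-x\|_\infty\le r_k^2$ and the distributions of $(u_{n_k},\dot x_{n_k})$ on $[t,t+r_k]$ tend to $\mu(t)$.

By H(U)/(ii) and (11), the mean over $[t,t+r_k]$ of the distance from $(u_{n_k},f(\cdot,x_{n_k},u_{n_k}))$ to $W(t,x(t))$ tends to $0$. Take measurable nearest points and rescale time to $[0,1]$. This gives controls $\hat u_k$ for (9) at $(t,x(t))$; let $y_k$ be their states.

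By Corollary 8, with $\xi_k=x_{n_k}(t)$, the difference between $(\hat u_k,\dot y_k)$ and $(u_{n_k},\dot x_{n_k})(t+r_k\,\cdot)$ tends to $0$ in $L^1$. So the distributions of $(\hat u_k,\dot y_k)$ tend to $\mu(t)$ ∎

**Proposition 11.** *Under the hypotheses of Proposition 10, for every relaxed pair $(x,\mu)$ there are admissible pairs $(x_n,u_n)$ for problem* (8) *such that $x_n\to x$ uniformly and $\delta_{(u_n,\dot x_n)}\to\mu$.*

**Proof.** We measure distances between probabilities by the Kantorovich metric, which is dual to the $1$-Lipschitz functions. Fix $\eta\in(0,1)$ and a regular $t$ with $\mu(t)\in\Sigma(t,x(t))$. Choose a solution $(y,\hat u)$ of (9) at $(t,x(t))$ for which the distribution of $(\hat u,\dot y)$ is within $\eta/2$ of $\mu(t)$.

On $I=[t,t+r]$, select measurably a point $(\tilde u(s),\tilde g(s))\in W(s,x(s))$ nearest to
$$\big(\hat u(\tfrac{s-t}r),\ f(t,x(t),\hat u(\tfrac{s-t}r))\big).$$
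Let $z$ solve $-\dot z\in A(z)+\tilde g$ on $I$, with $z(t)=x(t)$. By (11) and Corollary 8, for all small $r$ the distribution of $(\tilde u,\dot z)$ on $I$ is within $\eta$ of the mean of $\mu$ over $I$. In particular,
$$\|z(t+r)-x(t+r)\|\le\eta r.$$
On the final part of $I$, of length $\eta r$, add to $z$ an affine function of slope at most $1$ so that the resulting curve $\tilde x$ ends at $x(t+r)$. This changes the distribution by at most $\eta$.

By Vitali's theorem, finitely many disjoint intervals of this kind, each of length at most $\eta$, cover $[0,b]$ up to measure $\eta$. Outside them put $\tilde x=x$, and let $(\tilde u,\tilde g)$ be any measurable selection of $W(\cdot,x(\cdot))$.

Taking $\eta=1/n$, we obtain equi-Lipschitz curves $\tilde x_n\to x$ with $\tilde x_n(0)=x_0$. They satisfy
$$-\dot{\tilde x}_n\in A(\tilde x_n)+\tilde g_n\quad\text{outside a set }Z_n\text{ with }|Z_n|\le\frac{1+b}n.$$
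Testing with Lipschitz functions of $(t,u,v)$ shows that $\delta_{(\tilde u_n,\dot{\tilde x}_n)}\to\mu$.

It remains to pass to exact trajectories. Let $\hat x_n=\Phi(x_0,\tilde g_n)$. The derivative of $\|\hat x_n-\tilde x_n\|$ is uniformly bounded, and it is non-positive a.e. outside $Z_n$. So $\hat x_n\to x$ uniformly. Lemma 9 gives admissible pairs $(x_n,u_n)$ with $x_n\to x$ uniformly and
$$u_n-\tilde u_n\to0,\qquad f(\cdot,x_n,u_n)-\tilde g_n\to0\qquad\text{in }L^1.$$
By Corollary 7, $\dot x_n-\dot{\tilde x}_n\to0$ in $L^1$. Hence $\delta_{(u_n,\dot x_n)}\to\mu$ ∎

Following [7, 19], we define the Γ-regularization of problem (8) on $W^{1,1}\times L^1$ by
$$\overline H(x,u)=\inf\Big\{\liminf_{n\to\infty}J(x_n,u_n):\ (x_n,u_n)\text{ admissible},\ x_n\to x\text{ uniformly},\ u_n\to u\text{ weakly in }L^1\Big\}.$$
We also put
$$\overline L(t,x,u,v)=\min\Big\{\int L(t,x,\cdot,\cdot)\,d\mu:\ \mu\in\Sigma(t,x)\text{ has barycenter }(u,v)\Big\},$$
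with the value $+\infty$ if $x\notin D(A)$ or if there is no such $\mu$.

**Theorem 12.** *If hypotheses* H(A), H(f), H(U), H(L) *hold, $x_0\in D(A)$ and $A$ is facially stable, then:*

(a) *The relaxed pairs are exactly the limits of pairs $(x_n,\delta_{(u_n,\dot x_n)})$ with $(x_n,u_n)$ admissible.*

(b) *Problem* (10) *has a solution, and $m_r=m$.*

(c) *Whenever $x(0)=x_0$,*
$$\overline H(x,u)=\int_0^b\overline L(t,x(t),u(t),\dot x(t))\,dt.\tag{12}$$

**Proof.** Part (a) is Propositions 10 and 11. By H(L), the convergence in (a) implies $J(x_n,u_n)\to J_r(x,\mu)$. Every sequence of admissible pairs has a subsequence that converges in this sense. This gives (b). It also shows that $\overline H(x,u)$ is the infimum of $J_r(x,\mu)$ over the relaxed pairs for which $\mu(t)$ has barycenter $(u(t),\dot x(t))$ a.e.

Formula (12) now follows by measurable selection of minimizers, provided $t\to\Sigma(t,x(t))$ is measurable for continuous $x$ with values in $D(A)$. To check this, let $\{u_j(t)\}$ be a Castaing representation of $U(t,x(t))$. Consider the countably many controls for (9) that are constant on the intervals of a dyadic partition, with values among the $u_j(t)$. They are $L^1$-dense among all controls. By (1), Lemma 3 and Theorem 6, the corresponding distributions are dense in $\Sigma(t,x(t))$.

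Each of these distributions is measurable in $t$. Indeed, the resolvents $y\to y-\lambda\operatorname{proj}(y/\lambda;A(x(t)))$ are measurable in $t$. The states are limits of compositions of resolvents and translations, and the velocities are a.e. limits of difference quotients ∎

**Remark 3.** The second and third methods of [19] do not extend to velocity dependent costs, even convex quadratic ones. Take $N=2$, $A=\partial\|\cdot\|$, $f=-u$ and $x_0=0$. Let $U=-U$ be a non-empty compact subset of the circle $S=\{\|u\|=\sqrt2\}$. With $Q$ the rotation by $\pi/2$, let
$$L=\|x\|^2+\|v-Q(u-v)\|^2.$$
The reduced integrand is $p(x,v)=\inf\{L:u\in U,\ u-v\in A(x)\}$. Every $u\in S$ has the form $a+Qa$ with $\|a\|=1$, and $p(0,\pm Qa)=0$ if $u\in U$. So $p^{**}(0,0)=0$, and the convexified problem has value $0$ for every $U$.

Now suppose a relaxed pair has cost $0$. Then $x\equiv0$, and $\mu(t)$ is carried by the pairs $(a+Qa,Qa)$ with $\|a\|=1$. Let $\chi$ be a $C^1$ function on the unit circle, and put $\phi(y)=\|y\|\chi(y/\|y\|)$. Let $\Psi$ be a continuous function on $\mathbb R^2$ that equals $\nabla\phi$ on the unit circle. Along (9) at $x=0$ we have $\frac d{ds}\phi(y)=\langle\Psi(\hat u-\dot y),\dot y\rangle$ a.e. Hence
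$$\int\langle\Psi(u-v),v\rangle\,d\mu=\phi\Big(\int v\,d\mu\Big)\qquad\text{for all }\mu\in\Sigma(t,0).$$
For our $\mu(t)$ this reads $\int\chi'(a)\,d\mu(t)=0$ for all $\chi$, where $\chi'$ is the angular derivative. So $a$ is uniformly distributed on the circle. By Theorem 12, $m>0$ whenever $U\ne S$, and convexification gives the wrong value.

If $U=S$, then $m=0$: move radially to $\|x\|=\varepsilon$, and then use $u=(x+Qx)/\|x\|$. In this case the only optimal relaxed control is uniform on a circle, so no finite convex combination of controls represents it.

## 5. Necessity of facial stability

We say that $\overline H$ is an *integral functional* if (12) holds with some extended real valued function in place of $\overline L$. No regularity of this function is required. We write $m(\xi,q)$ for the value of problem (8) with initial state $\xi$ and with $f$ replaced by $f+q$, where $q\in\mathbb R^N$.

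**Proposition 13.** *If hypothesis* H(A) *holds and $A$ is not facially stable, then:*

(a) *There are bounded data with $\xi_n\to\xi$ and $\|g_n-g_n'\|_\infty\to0$ for which the derivatives of $\Phi(\xi_n,g_n)$ and $\Phi(\xi,g_n')$ stay apart in $L^1$.*

(b) *There is a problem* (8) *for which $m(\cdot,\cdot)$ is discontinuous.*

(c) *There is a problem* (8), *driven by $A^{[2]}$, for which $\overline H$ is not an integral functional.*

*The problems in* (b) *and* (c) *satisfy* H(f), H(U), H(L). *They are autonomous and affine in the control, with a fixed convex control set and a cost linear in the velocity.*

**Proof.** Let $\xi_n\to\xi$ and $A(\xi_n)\to M$, where $M$ is not a face of $K=A(\xi)$. The set $M$ is closed, convex and contained in $K$. So there are $a_0\in M$ and $p\in F_K(a_0)\setminus M$. Let $a$ be the last point of the segment $[a_0,p]$ that lies in $M$, and let $e$ be a small positive multiple of $p-a_0$. Then
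$$[a-e,a+e]\subset A(\xi),\qquad a+e\notin M.$$
Choose $a_n\in A(\xi_n)$ with $a_n\to a$. Choose $\nu$ with $\langle\nu,a+e-q\rangle\ge3$ for all $q\in M$.

Let $R$ bound the reactions of all solutions on $[0,4]$ that start within distance $1$ of $\xi$ and have forcing bounded by $\|a\|+\|e\|+1$. For large $n$, we have $\langle\nu,a_n+e-q\rangle\ge2$ for $q\in A(\xi_n)\cap\overline B_R$. Since the graph of $A$ is closed, there is $\varepsilon_n\in(0,\frac1n)$ such that
$$\langle\nu,a_n+e-q\rangle\ge1\qquad\text{whenever }q\in A(z)\cap\overline B_R,\ \|z-\xi_n\|\le\varepsilon_n.$$

Let $s_n$ be a square wave with values $\pm1$, mean zero and period less than $\frac1n$. Put $z_n=\Phi(\xi_n,-a_n-s_ne)$. Since $\Phi(\xi_n,-a_n)\equiv\xi_n$, we can take the period so short that $\|z_n-\xi_n\|\le\varepsilon_n$ on $[0,4]$. Then
$$\langle\nu,\dot z_n\rangle\ge1\qquad\text{a.e. on }\{s_n=1\}.\tag{13}$$
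On the other hand,
$$\Phi(\xi,-a-se)\equiv\xi\qquad\text{for every measurable }s\text{ with }|s|\le1.\tag{14}$$
This proves (a).

For (b), take $b=4$, $U=[-1,1]$, $f=-a-ue$ and $L=-(1+u)\langle\nu,v\rangle$. By (14), $m(\xi,0)=0$. By (13), $\limsup_nm(\xi_n,a-a_n)\le-4$.

For (c), put $\chi(s)=\min\{s^+,1\}$ and $b=8$. The state is $(x,\zeta,\rho)\in\mathbb R^N\times\mathbb R^2$, with initial value $(\xi,0,0)$. The control is
$$(u_0,u_1,u_2,u_3)\in[-1,1]\times\overline B_1\times[0,1]\times[-1,1].$$
The dynamics and the cost are
$$\dot x\in-A(x)+a+u_0e+\chi(\zeta)u_1,\qquad\dot\zeta=\chi(\rho-1)u_2,\qquad\dot\rho=u_3,$$
$$L=-\chi(-\rho-1)(1+u_0)\langle\nu,\dot x\rangle.$$
Let $\tau(t)=(2-|t-2|)^+$. For $i,j\in\{0,1\}$ put $\rho_{ij}(t)=i\tau(t)-j\tau(t-4)$. Let $X_{ij}$ be the admissible pair with state $(\xi,0,\rho_{ij})$ and control $(0,0,0,\dot\rho_{ij})$. All four pairs have cost $0$.

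If $j=0$, every admissible pair with state uniformly close to that of $X_{ij}$ has $\rho>-1$, and so has cost $0$. If $i=0$, every such pair has $\rho<1$. Then $\zeta\equiv0$, so $x\equiv\xi$ by (14), and the cost is again $0$. Therefore
$$\overline H(X_{00})=\overline H(X_{01})=\overline H(X_{10})=0.\tag{15}$$

We now approximate $X_{11}$. Put $\kappa_n=\|\xi_n-\xi\|+\|a_n-a\|+\frac1n$, and let $n$ be so large that $2\sqrt{\kappa_n}\le1$. Take $u_3=\dot\rho_{11}$ and $u_2=\sqrt{\kappa_n}$. Then $\zeta=\sqrt{\kappa_n}$ on $[3,8]$. We choose $u_0$ and $u_1$ in three stages.

- On $[0,3]$ take $u_0=0$ and $u_1=0$, so that $x=\xi$.
- On $[3,4]$ take $u_0=0$, and let $x$ solve the maximal monotone inclusion
$$\dot x\in-A(x)+a_n-\kappa_n\,\partial\|\cdot\|(x-\xi_n),\qquad x(3)=\xi.$$
Since $a_n\in A(\xi_n)$, the distance $\|x-\xi_n\|$ decreases at a rate of at least $\kappa_n$ until it vanishes. Thus $x(4)=\xi_n$. This curve is generated by $u_1=(a_n-a-\kappa_n\theta)/\sqrt{\kappa_n}$, where $\theta=(x-\xi_n)/\|x-\xi_n\|$ before arrival and $\theta=0$ afterwards. Note that $\|u_1\|\le2\sqrt{\kappa_n}$.
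- On $[4,8]$ take $u_0=s_n(t-4)$ and $u_1=(a_n-a)/\sqrt{\kappa_n}$, so that $x(t)=z_n(t-4)$.

These admissible pairs tend to $X_{11}$, uniformly in the state and weakly in the control. By (13), their costs are at most
$$-\int_0^4\chi(\tau(t)-1)(1+s_n(t))\,dt,$$
which tends to $-1$. Since $L$ is uniformly bounded along admissible pairs,
$$-\infty<\overline H(X_{11})\le-1.\tag{16}$$

On $[0,4]$ the pair $X_{ij}$ depends only on $i$, and on $[4,8]$ it depends only on $j$. So an integral functional that is finite at all four pairs would satisfy
$$\overline H(X_{00})+\overline H(X_{11})=\overline H(X_{01})+\overline H(X_{10}).$$
This contradicts (15) and (16) ∎

We can now state the main result. By a *problem* we mean problem (8) with any horizon, any initial state in the domain of the operator, and any data satisfying H(f), H(U), H(L).

**Theorem 14.** *If hypothesis* H(A) *holds, then the following statements are equivalent:*

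(a) *$A$ is facially stable.*

(b) *For all $b,R>0$, the map $(\xi,g)\to\frac d{dt}\Phi(\xi,g)$ is uniformly continuous from the set $\{\xi\in D(A),\ \|\xi\|\le R,\ \|g\|_\infty\le R\}$, with the metric of $\mathbb R^N\times L^1$, into $L^1([0,b],\mathbb R^N)$.*

(c) *For every problem driven by $A$, the value $m(\xi,q)$ is continuous on $D(A)\times\mathbb R^N$.*

(d) *For every $l\ge0$ and every problem driven by $A^{[l]}$, the Γ-regularization is given by* (12).

(e) *For every problem driven by $A^{[2]}$, the Γ-regularization is an integral functional.*

**Proof.** Assume (a). Then (b) follows from (1) and Corollary 7, and (d) follows from Theorem 12. Clearly (d) implies (e).

To prove (c), let $(\xi_n,q_n)$ and $(\xi_n',q_n')$ converge to the same limit. Let $(x_n,u_n)$ be admissible for the data $(\xi_n,q_n)$. Apply Lemma 9 to the problem with data $(\xi_n',q_n')$, using the selection $(u_n,f(\cdot,x_n,u_n)+q_n')$ and the estimate (1). We obtain admissible pairs $(x_n',u_n')$ for that problem. Their states differ from $x_n$ by $o(1)$ uniformly, and their controls and forcing terms differ from the given ones by $o(1)$ in $L^1$. By (b), $\dot x_n'-\dot x_n\to0$ in $L^1$. So H(L) gives $J(x_n',u_n')-J(x_n,u_n)\to0$. Taking almost optimal pairs, and then exchanging the two sequences, we obtain (c).

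If (a) fails, then (b), (c) and (e) fail by Proposition 13, and hence so does (d) ∎

**Remark 4.** For $A=N_C$, with $C$ compact and convex and $0\in\operatorname{int}C$, statement (b) says that the stop operator of $C$ is uniformly continuous in $W^{1,1}$ on equi-Lipschitz sets of inputs. By Proposition 1, this property and the locality of relaxation in the sense of (e) both hold exactly when the skeletons of $C^\circ$ are closed.

**Remark 5.** Statements (b) and (c) involve no additional variables. We do not know whether the two additional variables in (e) can be removed. For unstable operators we do not compute $\overline H$. Proposition 13 shows that it can then depend on the past of the trajectory, through displacements that vanish in the limit.
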